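# The Complexity of Constrained Binary Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an object, drawn from a known distribution $P$ on $n$ objects, by membership queries of least expected cost. Karbasi and Zadimoghaddam gave approximation algorithms under graph, size-dependent and submodular constraints, and conjectured that all three problems are NP-hard. We prove their conjecture.

Our main result concerns the simplest size constraint, in which a query may contain at most $k$ objects. Determining the optimum in this model is a problem of Katona and Aigner. We show that, given $k$ and a dyadic $P$, it is NP-complete even to decide whether the entropy $H[P]$ is attainable. Moreover, under the Exponential Time Hypothesis, for every rational $0<\alpha<1$ the instances with $k=\Theta(n^\alpha)$ cannot be solved in time $2^{\min\{k,n/k\}/\log^c n}$, where $c$ is an absolute constant. Under this hypothesis, the recent exact algorithm of Bruno and Vaccaro is thus optimal throughout this range, up to polylogarithmic factors in the exponent. The hard instances use exponentially small probabilities. On the positive side, for every fixed $\epsilon>0$ we find in polynomial time a strategy within an additive $\epsilon$ of the optimum in this model. The previous guarantee was an additive $1$.

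**Keywords and phrases** Binary Identification Problem, Huffman Coding, Bounded-Size Queries, NP-Hardness, Exponential Time Hypothesis, Approximation Schemes.

## 1 Introduction

A target is drawn from $\mathcal N=\{1,\dots,n\}$ according to $P=(p_1,\dots,p_n)$. A strategy adaptively chooses sets $Q\subseteq\mathcal N$, learns whether each contains the target, and stops when one candidate remains. Once uninformative queries are discarded, a strategy is a full binary tree whose leaves are the objects.

The expected depth of such a tree is at least $H[P]$. When all $p_i$ are positive, equality holds exactly when every object $i$ has depth $\log(1/p_i)$; logarithms are binary. We call $P$ *dyadic* if these numbers are integers. Without constraints, Huffman's algorithm [10] finds an optimal tree, and it attains $H[P]$ for every dyadic $P$.

Karbasi and Zadimoghaddam [13] studied three constrained versions of this problem, arising from two applications. They expected all three to be NP-hard and left the proofs open.

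### Network Tomography

When sensors must cooperate to answer a query, the queried set has to be connected in their communication graph. We show that minimizing the expected number of connected queries is strongly NP-hard, even for bipartite graphs and priors with two distinct values (Theorem 3).

### Interactive Content Search

When a person answers the queries, large sets are expensive. One model charges a non-decreasing submodular function of $Q$. We show that it is strongly NP-hard for explicit coverage functions and the uniform prior (Theorem 16).

The other model charges $C(|Q|)$ for a non-decreasing function $C$, and most of this paper concerns it. Here a reduction has no set system in which to encode an instance, because objects differ only in their probabilities. We nevertheless prove hardness for a single size threshold.

Let $L_k(P)$ be the least expected number of queries when each query has at most $k$ objects.

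- Deciding whether $L_k(P)=H[P]$ for dyadic $P$ is NP-complete. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{\sqrt n/\log^c n}$ (Theorem 5). The known upper bound is $2^{O(\sqrt n)}$.
- A strategy with queries of size at most $k$ that uses at most $L_k(P)+\epsilon$ queries on average can be found in time $n^{O(1)}(k+1)^{O(1/\epsilon)}$ (Theorem 14).

## 2 Related Work

Binary identification with an arbitrary list of tests is NP-hard [11], and it is hard to approximate within $o(\log n)$ [6]. Those reductions design the list of tests, so they do not apply when all small sets are available. For graph constraints, [13] obtains $4H[P]+2$ queries. For size-dependent and submodular costs it obtains approximation ratios $O(\log\log n)$ and $O(\log n)$. Some other restrictions of Huffman's problem are solvable exactly in polynomial time, among them alphabetic codes [9] and length-limited codes [15]. Dagan, Filmus, Gabizon and Moran [7] study which families of queries match or approach Huffman codes.

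Katona [14] and Aigner [1] list the determination of $L_k(P)$ as open, and Aigner solved the uniform case; see [5] for this history. The closest work to ours is that of Bruno and Vaccaro [5]. They compute an optimal tree in time $n2^{O(\tau)}$, where
$$\tau=\min\{k,\ \sqrt n,\ \lceil n/k\rceil\log(k+1)\}.$$
They also show that testing consecutive blocks of $k$ objects is within one query of the optimum. We use their spine decomposition. Our approximation scheme combines their level-by-level dynamic programming with a new analysis of block strategies. We know of no earlier hardness result for $L_k(P)$.

The first half of our main reduction uses familiar tools:

- exact-one satisfiability [17];
- weighted orientation gadgets, as in [3, 8];
- permutation routing on grids [2];
- integers with distinct small sums, as in [4].

Embedding constraints in a grid to obtain ETH bounds is also a known approach [16]. The main new step makes a mere list of leaf depths enforce these constraints, with only polylogarithmic overhead in $k$ and in the height of the tree.

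## 3 Graph Constraints

In this section $\mathcal N$ is the vertex set of a connected graph. A query is admissible if it induces a connected subgraph, and it may contain vertices that have already been excluded. We reduce from a colouring problem that will serve again in Section 5.

▶ **Definition 1.** A *halving colouring* of a graph on $2^h$ vertices is a partition into independent sets $I_1,\dots,I_{h+1}$ of sizes $2^{h-1},2^{h-2},\dots,2,1,1$.

▶ **Lemma 2.** *Deciding whether a graph has a halving colouring is NP-hard.*

All lemmas are proved in Appendix A.

▶ **Theorem 3.** *Minimizing the expected number of connected queries is strongly NP-hard, even for bipartite graphs and priors with two distinct values.*

**Proof.** Take a graph $F$ with vertex set $U$, where $|U|=2^h$. Let $W$ consist of a hub adjacent to all of $U$ and, for each edge of $F$, a vertex adjacent to the two ends of that edge. These are the only edges of the constraint graph on $\mathcal N=U\cup W$.

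Give weight $n^2$ to each vertex of $U$ and weight $1$ to each vertex of $W$, and let $P$ be proportional to the weights. The vertices of $W$ contribute less than $n^2$ to the total weighted depth. It therefore suffices to show that the total depth of $U$ can be at most $h2^h+1$ if and only if $F$ has a halving colouring.

Given a colouring, query $\mathcal N\setminus I_1,\mathcal N\setminus I_2,\dots$ until an answer is negative. These sets are connected because each $I_j$ is independent. Then bisect the class found, adding the hub to every query. If all $h+1$ answers are positive, search $W$ by singletons. One vertex of $U$ has depth $h+1$, and the others have depth $h$.

Conversely, take a tree in which $U$ has total depth at most $h2^h+1$. Deleting $W$ and suppressing unary nodes leaves total depth at least $h2^h$, with equality only for the complete tree. Each maximal subtree containing only vertices of $W$ adds one to the depth of every vertex of $U$ below its sibling. So the reduced tree is complete, there is exactly one such subtree, and its sibling is a leaf.

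The path to this subtree thus splits off subsets $I_1,\dots,I_{h+1}$ of $U$ with the required sizes. Suppose $|I_j|\ge2$. A query containing $I_j$ and avoiding $W$ is disconnected, so the query that splits off $I_j$ contains $W$ and avoids $I_j$. Every vertex of $W$ has a neighbour in that query. Hence $I_j$ contains no edge of $F$. ◀

## 4 Cost Function Constraints

A tree can be implemented with queries of size at most $k$ exactly when every internal node has a child with at most $k$ leaves. We call such a tree *$k$-feasible*.

▶ **Definition 4.** Given a root-to-leaf path, its *branch at depth $i$* is the subtree rooted at the sibling of its node at depth $i$. The path is a *spine* if every branch has at most $k$ leaves.

A tree with a spine is $k$-feasible. Conversely, in a $k$-feasible tree we obtain a spine by always moving to a child with the most leaves [5].

We use ETH in the form given by the sparsification lemma [12]: 3-SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We write $\tilde O(N)$ for $O(N\log^{c'}N)$ with an absolute constant $c'$.

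▶ **Theorem 5.** *Given $k$ and a dyadic distribution $P$, it is NP-complete to decide whether $L_k(P)=H[P]$. Moreover, there is an absolute constant $c$ with the following property. Under ETH, for every rational $\alpha\in(0,1)$, no algorithm decides this in time $2^{\min\{k,n/k\}/\log^c n}\,n^{O(1)}$ on the instances with $n^\alpha/2\le k\le2n^\alpha$.*

▶ **Corollary 6.** *Binary identification with size-dependent costs is NP-hard, even for non-decreasing costs with values in $\{1,2\}$. Also, given $k$ and integers $\ell_1,\dots,\ell_n$ in unary, it is NP-complete to decide whether some strategy with queries of size at most $k$ finds every object $i$ within $\ell_i$ queries.*

**Proof.** For the first claim, let $C(s)=1$ for $s\le k$ and $C(s)=2$ otherwise. Expected cost $H[P]$ is attainable exactly when $L_k(P)=H[P]$. For the second, take $\ell_i=\log(1/p_i)$, which is less than $n$ for dyadic $P$. ◀

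The second claim means that, unless $\mathrm P=\mathrm{NP}$, Kraft's inequality has no polynomial-time checkable analogue for bounded-size queries.

The proof of Theorem 5 rests on one observation. A dyadic prior fixes the number of nodes on every level, and with enough objects it forces all but the last few branches to have exactly $k$ leaves. The remaining freedom lies in sharing the nodes of each level among the branches. We use this freedom to encode a numerical problem.

### Items, Bins and Coins

▶ **Definition 7.** A *coin instance* has integer parameters $M\ge2$ and $B=2^a\ge8(M+6)$. Write $R_h=(B^h-1)/(B-1)$. The instance consists of:

- *bins* $g$, which are distinct non-negative multiples of $4$, each with a count $f_g\ge1$ and a target $t_g$;
- $\sum_g f_g$ *items* $z$, which are distinct integers with $z_{\min}\ge g_{\max}+4$;
- a multiset of *coins*, each with a value $R_h\le z_{\max}$ for some $h\ge1$.

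A *solution* places every item in a bin and gives each coin to at most one item. An item $z$ in bin $g$, holding coins of total value $\sigma$, has *remainder* $\gamma=(z-g-\sigma)/2$. Every remainder must be an integer in $[0,M]$. Bin $g$ must hold exactly $f_g$ items, and their remainders must sum to $t_g$.

▶ **Lemma 8.** *From a 3-SAT formula with $N$ clauses one can compute in polynomial time a coin instance that is solvable if and only if the formula is satisfiable. It has $B=\log^{O(1)}N$ and $z_{\max}=\tilde O(N)$. Every solution uses all the coins and gives five to each item.*

From now on we fix an instance produced by this lemma.

### Rounds and Schedules

Consider $r$ consecutive levels of a tree along which the number of internal nodes doubles at each step. Each internal node on the first of these levels is the root of a complete tree of height $r$, which we call a *block*. A block inside a branch adds $2^r-1$ leaves to that branch. The block on the spine creates $r$ new branches. The next definition records this process.

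▶ **Definition 9.** Fix $k$ and rounds $j=1,\dots,J$, with *heights* $r_j\ge1$ and integer *supplies* $s_j$. Initially there are no branches. In round $j$, exactly $s_j$ blocks are shared among the existing branches, and each block adds $2^{r_j}-1$ to the size of its recipient. Then $r_j$ new branches are born, with sizes $1,2,4,\dots,2^{r_j-1}$.

A branch is *full* if its size is $k$, and *open* if its size is smaller. Its *deficit* is $k$ minus its size. A *schedule* is a sharing in which no size exceeds $k$ and every branch that is open at the start of a round receives a block in it. A schedule is *realizable* if, whenever a branch receives $y\ge2$ blocks in round $j$, it was born before round $j-1$ and $y\le2^{r_{j-1}}$.

Define the *depth* and the *clock* after round $j$ by
$$D_j=\sum_{i\le j}r_i,\qquad c_j=\sum_{i\le j}(2^{r_i}-1).$$
Put $q=B-1$ and $E=B/8$. Thus $q=8E-1$ and $E\ge M+6$.

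---

**Algorithm 1** Construction of the rounds

Every round has a *surplus*, which is $0$ unless stated otherwise.

**(Phase one: items.)** For $z=z_{\min},z_{\min}+1,\dots,z_{\max}$:

- if $z$ is an item, append seven rounds of heights $a-2,\,a-2,\,a-2,\,a-2,\,1,\,1,\,1$;
- otherwise, append one round of height $a$.

Then append one more round of height $a$, followed by any desired *padding rounds* whose heights are multiples of $a$.

**(Phase two: coins.)** For each coin value $R_h$, append a round of height $ah$. Its surplus is the number of coins of that value. Let $c^*$ be the clock at the end of this phase.

**(Phase three: bins.)** For $g=0,4,\dots,g_{\max}$:

- if $g$ is a bin, append six rounds of heights $a+1,\,1,\,a-1,\,a-1,\,a-1,\,a-1$. The first has surplus $t_g$, and the second has surplus $f_g(M-1)-t_g$;
- otherwise, append four rounds of height $a$.

**(Supplies.)** Let $o_j$ be $D_{j-1}$ minus the sum of $f_g$ over the bins whose second round precedes round $j$. Let $s_j$ be $o_j$ plus the surplus of round $j$.

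**(Query size.)** Set $k=c^*+q(z_{\min}+2)+M+4-5E$.

---

Each value of $z$ advances the clock by $q$, and each value of $g$ advances it by $4q$. A round of height $ah$ advances it by $qR_h$. Hence $q$ divides $c^*$, and bin $g$ starts at clock $c^*+qg$. Since $5E\le q$,
$$c_J=c^*+q(g_{\max}+4)<k. \tag{1}$$

A branch born in round $j$ with size $2^s$ has *due time* $\delta=c_j+k-2^s$. Note that $\delta\ge k$. If it receives one block per round, its deficit after round $j'\ge j$ is $\delta-c_{j'}$.

We identify item $z$ with the branch of size $E$ born in the third of its seven rounds. That round ends at clock $q(z-z_{\min})+6E-3$, so the due time of the item is
$$\delta=c^*+q(z+2)+M+1. \tag{2}$$
All other branches are called *fillers*. They are unavoidable, since the spine creates a branch on every level. The heights are chosen so that the fillers cannot interfere.

▶ **Lemma 10.** *Every item has $\delta\bmod q=M+1$. Every filler has $\delta\bmod q\ge M+2$ and $\delta\bmod q\notin\{4E,4E+1\}$.*

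▶ **Lemma 11.** *If the coin instance is solvable, there is a realizable schedule in which every item becomes full and every filler receives exactly one block in each round after its birth.*

▶ **Lemma 12.** *If a schedule exists, the coin instance is solvable.*

**Proof of Theorem 5.** A tree is a certificate, so the problem is in NP. For hardness, apply Lemma 8 and Algorithm 1. Choose any $D\ge D_J+\lceil\log k\rceil$ and set
$$n=1+\sum_{i=1}^{D}\min\{k,2^{D-i}\}. \tag{3}$$

*The distribution.* We prescribe the number $m_d$ of internal nodes at each depth $d$. For each round $j$ and $0\le i<r_j$, let
$$m_{D_{j-1}+i}=2^i(1+s_j).$$
In particular $m_0=1$. For $d\ge D_J$, let $m_d$ count the internal nodes at depth $d$ of the following forest $\mathcal F$, whose roots are placed at depth $D_J$.

- For each filler, $\mathcal F$ has a full tree of minimum height with $\delta-c_J+1\le k$ leaves.
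- One further tree has a spine ending at depth $D$. For $D_J<i\le D$, its branch at depth $i$ is a full tree of minimum height with $\min\{k,2^{D-i}\}$ leaves.

All leaves of $\mathcal F$ have depth at most $D$, so $m_D=0$.

For $1\le d\le D$, create $2m_{d-1}-m_d$ objects of probability $2^{-d}$. If one of these numbers is negative, or if their sum differs from $n$, output a fixed no-instance instead. Otherwise the probabilities telescope to $m_0=1$ and define $P$.

*Satisfiable formulas.* Build a tree from the schedule of Lemma 11. In round $j$, attach one block to the spine node at depth $D_{j-1}$. Attach the blocks of each branch to distinct leaves of that branch at depth $D_{j-1}$. An open branch always has such a leaf, and realizability provides enough of them when it receives several blocks.

After round $J$, attach the trees of $\mathcal F$ to the fillers and to the spine. Now the branch at depth $i$ has $\min\{k,2^{D-i}\}$ leaves for every $i\le D$. The tree is $k$-feasible, has $n$ leaves, and has $m_d$ internal nodes at depth $d$. So the checks above succeed, and $L_k(P)=H[P]$.

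*The converse.* Suppose the checks succeed and a $k$-feasible tree attains $H[P]$. Every object of probability $2^{-d}$ has depth $d$. So the tree has height at most $D$ and, by induction on $d$, exactly $m_d$ internal nodes at depth $d$.

Choose a spine. Its branch at depth $i$ has at most $\min\{k,2^{D-i}\}$ leaves. By (3), the spine reaches depth $D$ and all these bounds are attained. In particular, every branch at depth at most $D_J$ has exactly $k$ leaves.

Define the size of a branch after round $j$ to be its number of leaves in the tree truncated at depth $D_j$. The $1+s_j$ internal nodes at depth $D_{j-1}$ are roots of blocks of height $r_j$, and exactly one lies on the spine. The sizes therefore evolve as in Definition 9. A branch whose size is still below $k$ must have an internal node at depth $D_{j-1}$, so it receives a block. We have obtained a schedule, and by Lemmas 12 and 8 the formula is satisfiable.

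*Size of the instance.* Without padding,
$$k=O(Bz_{\max})=\tilde O(N),\qquad D_J=O(az_{\max})=\tilde O(N).$$
The smallest permitted $D$ gives $n\le N^2\log^{O(1)}N$, and each probability has at most $D$ bits. This proves NP-hardness.

Padding can increase $k$ by any multiple $tq$ of $q$. To do so, write $t$ greedily as a sum of numbers $R_h$, each used at most $B$ times. For $t=N^{O(1)}$ this adds only $\log^{O(1)}N$ to $D_J$.

Now fix $\alpha$. Choose $Y$ with $\min\{Y^\alpha,Y^{1-\alpha}\}=N\log^{c'}N$, where $c'$ is a sufficiently large absolute constant. We can then take $k=(1+o(1))Y^\alpha$ and $D=(1+o(1))Y^{1-\alpha}$. By (3), $n=(1+o(1))Y$, which is polynomial in $N$. Thus $k=(1+o(1))n^\alpha$ and $\min\{k,n/k\}=O(N\log^{c'}N)$. With $c=c'+1$, an algorithm as in the statement would decide 3-SAT in time $2^{O(N/\log N)}$. ◀

### An Additive Approximation Scheme

The hard instances make many branches compete for the nodes of one level. If we accept a loss of $\epsilon$ queries, only the first $O(1/\epsilon)$ branches need to be optimized.

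▶ **Definition 13.** Let $h=\lceil\log k\rceil$. The *standard branch* is a full tree with $k$ leaves, all at depth $h-1$ or $h$. The *comb* is an infinite path with a standard branch at every depth $i\ge1$.

A *template of length $t$* is a path with $t$ edges that has an arbitrary branch with at most $k$ leaves at each depth $1,\dots,t$. Its last node is either a leaf or the root of a comb. We require at least $n$ leaves. Its *cost* is the expected depth when the objects, in order of decreasing probability, occupy its shallowest leaves.

---

**Algorithm 2** Additive approximation

**Input:** $P$, an integer $k\le n$, and $0<\epsilon\le1$.

1. Set $\lambda=\lceil4/\epsilon\rceil$.
2. Find a cheapest template of length at most $\min\{\lambda+1,n\}$ by dynamic programming.
3. Remove the subtrees containing no object, suppress unary nodes, and return the tree.

---

▶ **Theorem 14.** *Algorithm 2 runs in time $n^{O(1)}(k+1)^{O(1/\epsilon)}$, counting arithmetic operations. It returns a $k$-feasible tree of expected depth at most $L_k(P)+\epsilon$.*

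**Proof.** Let $\ell^*_1\le\ell^*_2\le\cdots$ be the leaf depths of the comb. All are at least $h$, and the first $k$ are those of its first branch. We need the following comparison.

▶ **Lemma 15.** *If a $k$-feasible tree has leaf depths $\ell_1\le\dots\le\ell_{n'}$, then $\sum_{x\le m}\ell^*_x\le\sum_{x\le m}\ell_x+2k$ for every $m\le n'$.*

Step 3 preserves feasibility and increases no depth. So it suffices to exhibit a good template. Let $T$ be an optimal tree. If its spine has length at most $\lambda+1$, it is already a template.

Otherwise, let $T'$ be the subtree at the spine node of depth $\lambda$. Let $p'_1\ge\dots\ge p'_{n'}$ be the probabilities of its objects. We may assume that their depths in $T'$ satisfy $\ell_1\le\dots\le\ell_{n'}$. Let $A$ consist of the first $\min\{k,n'\}$ of these objects.

Consider the strategy that first queries $A$, and then follows $T'$ after a positive answer and $T$ after a negative one. It costs at most $L_k(P)+1-\lambda P(A)$. Optimality of $T$ gives $P(A)\le1/\lambda$.

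The lengths $1+\min\{\ell_x,h\}$, for $x\in A$, satisfy Kraft's inequality. So we can replace $T'$ by one branch holding $A$, followed by a comb. This gives a template of length $\lambda+1$. Measured from the root of $T'$, object $x$ can be placed at depth at most
$$\ell'_x=\begin{cases}2+\min\{\ell_x,h\},&x\le k,\\ \ell^*_x,&x>k.\end{cases}$$

For $m\le k$ we have $\sum_{x\le m}(\ell'_x-\ell_x)\le2m$. For $m>k$ we have $\sum_{x\le m}\ell'_x\le\sum_{x\le m}\ell^*_x+2k$, so Lemma 15 bounds the difference by $4k$. Putting $p'_{n'+1}=0$ and summing by parts,
$$\sum_xp'_x(\ell'_x-\ell_x)\le4\sum_m(p'_m-p'_{m+1})\min\{m,k\}=4P(A)\le\epsilon.$$

It remains to implement Step 2. Fix the length $t$ and the type of the last node. If a template has $N_d$ leaves of depth at most $d$, its cost is the sum over $d\ge0$ of the probability outside the $N_d$ most likely objects.

Process the levels in order. For each of the $t$ arbitrary branches, record its number of internal nodes on the current level and its number of leaves so far. A branch with $x$ internal nodes chooses $x'\in\{0,\dots,2x\}$ internal nodes on the next level and gains $2x-x'$ leaves. The state and the level determine $N_d$. There are at most $(k+1)^{2t}$ states per level and $O(n)$ relevant levels. A shortest path to a state with all $t$ branches finished and $N_d\ge n$ gives the cheapest template. ◀

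## 5 Submodular Constraints

Here querying $Q$ costs $C_{sub}(Q)$ for a non-decreasing submodular function $C_{sub}$. We use *coverage functions*: each object comes with an explicit finite set of points, and $C_{sub}(Q)$ counts the points in the union of the sets of $Q$.

▶ **Theorem 16.** *Binary identification with submodular costs is strongly NP-hard, even for coverage functions and the uniform prior.*

**Proof.** Let the objects be the $n=2^h$ vertices of a graph $F$. All objects share $n^3$ common points. Each non-adjacent pair shares one further point. Finally, add private points so that every object has $n^3+n$ points. For nonempty $Q$,
$$C_{sub}(Q)\ge n^3+n|Q|-\binom{|Q|}2,$$
with equality exactly when $Q$ is independent. Set
$$\theta=\sum_{i=0}^{h-1}\left(n^3+n2^i-\binom{2^i}2\right)<hn^3+n^2.$$

By monotonicity, we may assume that queries contain only remaining candidates. A tree that is not complete has average depth at least $h+1/n$, so it costs more than $\theta$. A complete tree costs at most $\theta$ exactly when all its queries are independent.

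In that case, the queries on the path of negative answers, together with its last leaf, form a halving colouring. Conversely, given a halving colouring, query $I_1,\dots,I_h$ in turn and bisect the class that contains the target. This tree is complete and all its queries are independent. Lemma 2 finishes the proof. ◀

## 6 Conclusion

All three constrained identification problems of [13] are NP-hard. For queries of size at most $k=\Theta(n^\alpha)$, the exponent of the best exact algorithm is $\min\{k,n/k\}$ up to polylogarithmic factors, assuming ETH. For every $k$, any fixed additive error is achievable in polynomial time.

Theorem 5 uses exponentially small probabilities. It does not show that computing $L_k(P)$ is strongly NP-hard, and it leaves open an additive scheme running in time polynomial in both $n$ and $1/\epsilon$. We also do not know the complexity of concave size-dependent costs.

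## A Proofs

### Proof of Lemma 2

We reduce from 3-colouring. Given a graph, choose the least $h\ge4$ such that it has at most $2^{h-3}$ vertices. Add isolated vertices until it has $7\cdot2^{h-3}$. Then add $h-2$ independent sets of sizes $2^{h-4},\dots,1,1$, and join each of them completely to everything outside it. The result has $2^h$ vertices.

A halving colouring has $h+1$ classes. Each added set needs a class of its own, which leaves at most three for the original graph. Conversely, the isolated vertices extend any 3-colouring to classes of sizes $2^{h-1},2^{h-2},2^{h-3}$, and the added sets are the remaining classes. ◀

### Proof of Lemma 8

**Step 1: an orientation problem.** Write $X(\cdot)$ for the constraint that exactly one of the listed literals is true. Replace each clause $x\vee y\vee z$ by
$$X(\bar x,u_1,u_2),\qquad X(u_2,y,u_3),\qquad X(u_3,u_4,\bar z),$$
with fresh variables $u_1,\dots,u_4$. These constraints can be met exactly when the clause holds. Next give each occurrence of a variable its own copy, and tie consecutive copies together by $X(x_i,\bar x_{i+1})$. There are now $O(N)$ constraints, and every variable occurs at most three times.

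We build a graph with edge weights $w_e$ and vertex demands $b_v$.

- A variable $x$ with $o$ occurrences gives vertices $x$ and $\bar x$ of demand $o$, joined by an edge of weight $o$.
- A constraint $K$ with $s$ literals gives vertices $K$ and $\bar K$, of demands $1$ and $s-1$.
- Each literal $l$ of $K$ gives edges $lK$ and $\bar l\bar K$ of weight $1$.

An orientation is *valid* if the weight entering each vertex equals its demand. Call a literal true if the edge joining it to its negation enters it. The demands of the literals say that all other edges leave the true literals and enter the false ones. The remaining demands then say that every constraint has exactly one true literal.

So a valid orientation exists if and only if the formula is satisfiable. The graph has $m=O(N)$ edges and degrees between $1$ and $4$. Weights and demands are at most $3$.

We may subdivide any edge of weight $w$, giving the new edges weight $w$ and the new vertices demand $w$. A valid orientation directs the resulting path consistently, so the answer does not change.

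**Step 2: parameters.** Set
$$\Gamma=4(\lceil\log2m\rceil+4)^{14},\qquad V=4\Gamma^4+1,\qquad\beta(i)=i+i^2V+i^3V^2+i^4V^3.$$
Consider a multiset of $f\le4$ numbers from $\{1,\dots,\Gamma\}$. The base-$V$ digits of the sum of their $\beta$-values are their first four power sums. By Newton's identities, $f$ and this sum determine the multiset.

Let $M=13\beta(\Gamma)+3$, and let $B$ be the least power of two with $B\ge8(M+6)$. Then $B=\log^{O(1)}N$. Put $d_0=\lceil\log_B2m\rceil$ and $d=d_0+2$. We have $2d_0\le B$ and $4(d+2)^{14}\le\Gamma$.

**Step 3: embedding in a grid.** We claim that some subdivision of the graph has its vertices at distinct points $x_v\in\{0,\dots,B-1\}^d$, with adjacent vertices at $\ell_1$-distance at most $4$.

We use the following result [2]. Any permutation of pebbles on the grid $\{0,\dots,B-1\}^{d_0}$ can be carried out in $S\le(2d_0-1)B$ steps, each of which swaps the pebbles on disjoint pairs of adjacent points. The steps are computable in polynomial time, by bipartite edge colouring and odd–even transposition sorting.

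Make one pebble for each half-edge, and fill the rest of the grid with dummy pebbles. Initially, arrange the half-edges along a Hamiltonian path of the grid so that those at the same vertex are consecutive. Route them to an arrangement in which the two halves of each edge are adjacent.

Let $\pi_0,\pi_1,\dots$ be a Hamiltonian path of $\{0,\dots,B-1\}^2$. It has $B^2\ge S+2$ points. Place an original vertex at $(y,\pi_0)$, where $y$ is the initial position of its first half-edge. For each half-edge and $0\le i\le S$, place a subdivision vertex at $(y_i,\pi_{i+1})$, where $y_i$ is the position of its pebble after $i$ steps.

An edge $uv$ becomes the path that leaves $u$, follows the trajectory of one half, and returns to $v$ along the trajectory of the other half. All points are distinct. The first and last edges of the path have length at most $4$, and the others have length at most $2$. This proves the claim. From now on we work with the subdivided graph.

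**Step 4: the coin instance.** Define
$$\phi(x)=\sum_{i=1}^dx_i(R_{i+2}-R_2)=B^2\sum_{i=1}^dx_iR_i,\qquad\Lambda=4R_2+R_{d+3}.$$
We have $(B-1)(R_1+\dots+R_i)<R_{i+1}$ for all $i$. So $\phi$ is injective on the grid, and $\phi<B^2R_{d+1}=R_{d+3}-R_2$.

For an edge $e=uv$, let $y_e$ be the coordinatewise maximum of $x_u$ and $x_v$. For each end $v$ of $e$, form a *purse* of five coins:

- $(y_e-x_v)_i$ coins of value $R_{i+2}$, for $i=1,\dots,d$;
- $4-\|y_e-x_v\|_1$ coins of value $R_2$;
- one coin of value $R_{d+3}$.

Its total value is $\phi(y_e)+\Lambda-\phi(x_v)$. The coins of the instance are those of all the purses.

Say that an edge $e$ is *near* a vertex $v$ if $\phi(y_e)+\Lambda-\phi(x_v)$ is a sum of five numbers from $\{R_2,\dots,R_{d+3}\}$, with repetitions allowed. Every edge is near its ends.

Since $\phi$ is injective, an edge is near at most $(d+2)^5$ vertices. Likewise, the edges near a given vertex have at most $(d+2)^5$ different points $y_e$. Each such point belongs to at most $4(d+1)^4$ edges, because an end of $e$ is obtained from $y_e$ by subtracting at most four unit vectors.

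Thus each edge shares a near vertex with fewer than $\Gamma$ others. Colour the edges greedily from $\{1,\dots,\Gamma\}$ so that edges near a common vertex have different colours. Put $\chi_e=13\beta(\text{colour of }e)$.

Each vertex $v$ gives a bin $\phi(x_v)$ with count $\deg v$ and target $b_v+\sum_{e\ni v}\chi_e$. Each edge $e$ gives two items
$$\phi(y_e)+\Lambda+2\hat\gamma,\qquad\hat\gamma\in\{\chi_e,\ \chi_e+w_e\}\subseteq[0,M].$$

The items are distinct. Indeed, $B^2$ divides $\phi$ and $2M<B^2$, so two equal items have the same $y_e$ and the same $\hat\gamma$. Their edges then have the same colour and are near the same vertices, so they coincide.

The bins are distinct multiples of $4$, and their counts sum to the number of items. Also $z_{\min}\ge R_{d+3}\ge g_{\max}+4$, and $z_{\max}\le B^{d+3}\le2mB^6$. So this is a coin instance of the stated size.

**Step 5: correctness.** Given a valid orientation, put the larger item of each edge in the bin of its head, and the smaller in the bin of its tail. Give each item the corresponding purse. Its remainder is $\hat\gamma$, and all targets are met.

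Conversely, take any solution. All coins are congruent to $B+1$ modulo $B^2$, and $\Lambda\equiv5(B+1)$. An item with $t\le5$ coins and remainder $\gamma$ therefore satisfies
$$(5-t)(B+1)+2(\hat\gamma-\gamma)\equiv0\pmod{B^2}.$$
The left side has absolute value less than $B^2$, so it is zero. Since $2M<B+1$, this forces $t=5$ and $\gamma=\hat\gamma$.

Thus every item holds at least five coins. There are exactly five coins per item, so each item holds five, all coins are used, and every remainder equals $\hat\gamma$. In particular, the bin of $v$ contains only items of edges near $v$.

That bin contains $\deg v\le4$ items, and their terms $w_e$ sum to at most $12$. Divide its target equation by $13$. The quotients show that the colours of its items have the same $\beta$-sum as the colours of the edges at $v$. By Step 2, the two multisets of colours are equal. Edges near $v$ have distinct colours, so the bin holds exactly one item of each edge at $v$.

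Direct every edge towards the bin holding its larger item. The target equation now says that the weight entering $v$ is $b_v$, so the orientation is valid. ◀

### Proof of Lemma 10

The claim for items follows from (2). All congruences below are modulo $q=8E-1$. We have $k\equiv3E+M+3$. So a branch of initial size $2^s$, born in round $j$, has
$$\delta\equiv c_j+3E+M+3-2^s.$$

The clock residues at the ends of the rounds are as follows.

| Rounds | Residues of $c_j$ |
|---|---|
| the seven rounds of an item | $2E-1,\ 4E-2,\ 6E-3,\ -3,\ -2,\ -1,\ 0$ |
| the six rounds of a bin | $1,\ 2,\ 4E+1,\ 1,\ 4E,\ 0$ |
| all other rounds | $0$ |

*First round of an item.* Here $1\le2^s\le E$. So $\delta\bmod q$ lies in $[4E+M+2,\,5E+M+1]$.

*Third round of an item.* Here $\delta\equiv E+M+1-2^s$. The size $2^s=E$ belongs to the item itself. The other sizes give residues in $[M+2,\,M+E]$.

*Any other round.* Here $c_j\equiv c'+e$ with $c'\in\{0,4E\}$ and $-3\le e\le2$. Write
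$$\delta\equiv(M+3+e)+(c'+3E-2^s).$$
The first bracket lies in $[M,E-1]$. Since $2^a\equiv1$, the residue of $2^s$ either lies in $[1,2E]$ or equals $4E$. So the residue of the second bracket lies in $[E,3E]\cup[5E,7E-1]$. Hence $\delta\bmod q$ lies in $[E+M,\,4E-1]\cup[5E+M,\,8E-2]$.

All these ranges avoid $\{0,\dots,M+1\}\cup\{4E,4E+1\}$. ◀

### Proof of Lemma 11

In the round for coin value $R_h$, a block adds $qR_h$ to the size of a branch. We regard each block that a branch receives in this round, beyond its first, as a coin.

Suppose item $z$ takes coins of total value $\sigma$ and otherwise receives one block per round. By (2), its deficit at the start of bin $g$ is
$$M+1+q(z-g-\sigma+2).$$
Taking $1+\gamma$ blocks in the first round of that bin and $M-\gamma$ in the second adds
$$(1+\gamma)(2q+1)+(M-\gamma)=M+1+q(2\gamma+2)$$
to its size. So these blocks fill it exactly if and only if
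$$z-g-\sigma=2\gamma. \tag{4}$$

Now take a solution. Let each item take its coins and be filled in its bin as just described, with $\gamma$ equal to its remainder. In every other situation, give each open branch one block.

An item stays open until its last block. Fillers stay open throughout, by (1) and $\delta\ge k$. The totals agree with the supplies, because all coins are used and bin $g$ has $f_g$ items whose remainders sum to $t_g$.

It remains to check realizability. Only items receive several blocks, and they are born before the last round of phase one. In a coin round an item receives at most six blocks, and the preceding height is at least $a$. In a bin round it receives at most $M+1$ blocks, and whenever it receives several, the preceding height is at least $a-1$. Both bounds suffice, since $2^{a-1}=4E\ge M+6$. ◀

### Proof of Lemma 12

Fix a schedule. We prove the following invariant at the start of every round $j$ other than the second round of a bin.

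> Exactly $o_j$ branches are open. Each of them has received exactly one block per round since its birth, apart from coins.

Coins change sizes by multiples of $q$. So the invariant implies that each open branch has deficit congruent to $\delta-c_{j-1}$ modulo $q$. Newborn branches are always open, by (1).

*Rounds other than the first two of a bin.* In a coin round, every open branch receives one block, and the surplus blocks are the coins. In any other such round the supply is $o_j$, so every open branch receives exactly one block.

No branch becomes full in phase one, because $\delta\ge k>c_j$. In the later rounds under consideration, $c_j\bmod q\in\{0,1,4E,4E+1\}$. By Lemma 10, no due time has such a residue. So again no branch becomes full, and the invariant persists.

*The first two rounds of bin $g$.* Let $\mathcal O$ consist of the branches open at the start of the first round, together with those born in it. Credit each of the latter with one fictitious block in the first round. With this convention, the two rounds give out
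$$2|\mathcal O|+f_g(M-1)$$
blocks to $\mathcal O$.

The clock starts at a multiple of $q$, and each block of these rounds adds $1$ modulo $q$. So a member of $\mathcal O$ that receives $y$ blocks in total ends with deficit congruent to $\delta-y$.

- If it is still open after the second round, then $y\ge2$.
- If it is full, then $y\ge\delta\bmod q\ge M+1$. By Lemma 10, $y=M+1$ is possible only for an item.

Since $M\ge2$, at most $f_g$ branches become full. On the other hand, the supply of the third round equals the number of branches that would be open if exactly $f_g$ had become full. Every open branch needs a block in that round, so at least $f_g$ become full.

All the inequalities are therefore tight. Exactly $f_g$ branches become full, each of them is an item, and each receives $M+1$ blocks. Every other member of $\mathcal O$ receives one block in each round. This restores the invariant.

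Place these $f_g$ items in bin $g$, with the coins they received in phase two. Each received $1+\gamma$ blocks in the first round and $M-\gamma$ in the second, for some integer $\gamma\in[0,M]$. By (4), $\gamma$ is its remainder. The surplus of the first round shows that these remainders sum to $t_g$.

A branch becomes full only once, and $\sum_gf_g$ is the number of items. So every item is placed exactly once, and we have a solution. ◀
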